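\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcounter{remark}[section]
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}
\newenvironment{remark}{\par\medskip\noindent\refstepcounter{remark}{\bf Remark \theremark}\ }{\par\medskip}
\newcounter{example}[section]
\renewcommand{\theexample}{\arabic{section}.\arabic{example}}
\newenvironment{example}{\par\medskip\noindent\refstepcounter{example}{\bf Example \theexample}\ }{\par\medskip}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
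\title{A complete rate balance principle on undirected graphs, with applications to queueing models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate balance principle of Oz, Adan and Haviv equates the rates of path segments that run in opposite directions between two sets of states. We extend it to a necessary and sufficient criterion. For the class of processes that move on a connected, locally finite undirected graph and regenerate at a prescribed (possibly empty) set of states, we determine all finite linear identities among the rates of segments through finite sets. In particular, we decide when balance survives if the segments must avoid a taboo set. Identities beyond the original principle exist exactly when deleting some regenerative state leaves at least three components. For birth and death like processes we find which transitions must regenerate in order to guarantee the balance of $k$ consecutive steps. For the stable Mn/G/1 queue whose service time has a monotone failure rate, we find the sign of the imbalance.
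\end{abstract}

\section{Introduction}

Let the states of a stochastic process be divided into four sets $\cD$, $\cM$, $\cU$ and $\cZ$. An {\it up segment} leads from $\cD$ to $\cU$ through states of $\cM$ only, and a {\it down segment} leads back in the same way. The states of $\cZ$ are thus {\it taboo}. When $\cZ=\emptyset$, the {\it rate balance principle} (RBP) of Oz, Adan and Haviv \cite{OAH} says that the two kinds of segments have the same rate. We ask when this remains true with taboo states, and whether segment rates obey any other linear identities. We answer both questions for processes on a connected, locally finite undirected graph that regenerate at a given set of states $\cR$. The choice $\cR=\emptyset$ allows all processes, and the largest $\cR$ allows only Markov chains. Suppose that $\cM$ is finite and that finitely many edges join $\cD$ to $\cU$. Then balance holds for all such processes if and only if two conditions are met. First, it holds along each simple cycle of the graph. Second, any three states from $\cD$, $\cU$ and $\cZ$, respectively, that border the same component of $\cM$ are separated from one another by a single state of $\cR$.

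This is a special case of our main result, which gives such a criterion for every finite linear combination of rates of segments through finite sets. It produces identities that are not consequences of the RBP, and it shows that no further ones exist. The RBP itself, its use for batch arrivals and vacations in \cite{OAH,OAH19}, and the balance equations in \cite{BBKM,ES} rest on counting errors that are bounded along the sample path. The new identities allow unbounded errors. The simplest of them are instances of the classical reversibility of Markov chains on trees \cite{Kelly}. The closest completeness result that we know is due to Hartnick and Talambutsa \cite{HT}, who find all linear relations, up to bounded error, among counts of fixed words in free monoids and free groups. Here the segments have unbounded length, and regeneration changes the answer. We have not found the criterion in the literature, even for Markov chains.

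Section~\ref{main} contains the criterion, the proof of its sufficiency and some examples. Section~\ref{prelim} prepares two lemmas on exit distributions of reversible chains, and Section~\ref{converse} uses them to prove necessity. Section~\ref{directed} treats finite directed graphs without regeneration. It is noted in \cite{OAH} that the balance of two consecutive steps fails for three or more. Section~\ref{kstep} gives the exact regeneration condition that restores it, and Section~\ref{queue} studies it in the Mn/Gn/1 queue. Section~\ref{summ} lists what remains open.

\section{Rate balance principle}\label{main}

Let $\Gamma$ be a connected undirected graph on a set of states $\cS$, without loops or multiple edges, in which each state has finitely many neighbors. A {\it walk} is a random sequence $Y_0,Y_1,\dots$ of states whose consecutive terms are neighbors. We assume neither stationarity nor recurrence.

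This setting covers a continuous-time process on a general state space, observed through disjoint measurable sets indexed by $\cS$. The walk lists the sets visited, without immediate repetitions. As in \cite{OAH}, the list is assumed to be infinite, with a finite number $J(t)$ of entries by time $t$. A count that is bounded in $n$ then has rate zero in real time. So does a count that is $o(n)$, provided that $J(t)=O(t)$.

A walk {\it regenerates at} $x$ if, on the event $Y_n=x$, the conditional law of $(Y_n,Y_{n+1},\dots)$ given $Y_0,\dots,Y_n$ is a fixed law that depends on neither $n$ nor the past. For $\cR\subseteq\cS$, an {\it $\cR$-walk} is a walk that regenerates at every state of $\cR$.

For a finite set $M$ and distinct $a,b\notin M$, let
$$
N_n(a,M,b)=\#\{(i,j):0\le i<j\le n,\ Y_i=a,\ Y_j=b,\ Y_l\in M\text{ for }i<l<j\}.
$$
A {\it weighted count} is a finite linear combination of such counts. To put it in a standard form, call a finite non-empty connected set $C$ a {\it cell}, and let $\partial C$ be the set of its neighbors outside $C$. For distinct $a,b\in\partial C$, the number of {\it passages} through $C$ from $a$ to $b$ is $N^C_n(a,b)=N_n(a,C,b)-N_n(a,\emptyset,b)$. The intermediate states of a segment lie in one component of $M$. Hence every weighted count can be written as
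\begin{equation}\label{F}
F_n=\sum_{a,b}c_0(a,b)N_n(a,\emptyset,b)+\sum_C\sum_{a\ne b\in\partial C}c_C(a,b)N^C_n(a,b),
\end{equation}
with finitely many non-zero weights. Only cells with $|\partial C|\ge2$ occur. We put $c_C(a,a)=0$ and
$$
\tau_C(a,b,d)=c_C(a,b)+c_C(b,d)+c_C(d,a).
$$
For a closed path $\gamma$, let $F(\gamma)$ be the long-run weight per round of the deterministic walk that repeats $\gamma$. A {\it cycle} is a closed path $x_1,\dots,x_k,x_1$ with $k\ge2$ and distinct $x_i$. Repeating a cycle gives a Markov chain, and hence an $\cR$-walk for every $\cR$.

Finally, a state $x$ {\it splits} three states if they lie in three different components of $\Gamma-x$. Given distinct $a,b,d\in\partial C$, attach each of them by one edge to a spanning tree of $C$. The resulting tree contains a {\it tripod}: three otherwise disjoint paths, its legs, from a center in $C$ to $a$, $b$ and $d$. A state that splits $a,b,d$ must be this center. It is therefore unique and belongs to $C$.

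\begin{theorem}\label{thm}
Let $\cR\subseteq\cS$ and let $F$ be the weighted count \eqref{F}. Then $F_n/n\to0$ a.s.\ for every $\cR$-walk on $\Gamma$ if and only if
\begin{itemize}
\item[{\rm(B1)}] $F(\gamma)=0$ for every cycle $\gamma$;
\item[{\rm(B2)}] $c_C(a,b)=-c_C(b,a)$ for every cell $C$ and all $a,b\in\partial C$;
\item[{\rm(B3)}] $\tau_C(a,b,d)=0$ for every cell $C$ and all distinct $a,b,d\in\partial C$ that are not split by a state of $\cR$.
\end{itemize}
If these conditions hold and every $\tau_C$ vanishes identically, then $F_n$ is bounded by a constant. If they fail, then $F_n/n$ has a non-zero limit for an $\cR$-walk obtained from a finite Markov chain with at most two phases per state.
\end{theorem}

We prove sufficiency and boundedness now. The last assertion, and with it necessity, is proved in Section~\ref{converse}.
\medskip

\begin{proof}[Proof of sufficiency]
We use induction on the size of the largest cell with non-zero weights, taken to be zero if there is none. By (B2), $\tau_C$ changes sign when two arguments are exchanged. For each cell fix $u=u_C\in\partial C$. For all $a,b\in\partial C$, including $a=b$,
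$$
c_C(a,b)=c_C(a,u)+c_C(u,b)+\tau_C(u,a,b).
$$
Charge the first term to the step from $a$ into $C$, and the second to the step from $C$ to $b$. This gives
\begin{equation}\label{decomp}
F_n=F^0_n+\sum_CH^C_n+O(1),\qquad H^C_n=\sum_{a\ne b}\tau_C(u,a,b)N^C_n(a,b),
\end{equation}
where $F^0$ has weights on single steps only. The error comes from incomplete passages at the two ends of the path, and is bounded by a constant.

Suppose that each $H^C_n$ is a.s.\ $o(n)$ for every $\cR$-walk. Applied to a repeated cycle, \eqref{decomp} and (B1) give $F^0(\gamma)=0$. Every closed path decomposes into cycles, so $F^0$ gives the step from $a$ to $b$ a weight of the form $\psi(b)-\psi(a)$. The function $\psi$ changes across finitely many edges only, so it takes finitely many values. Thus $F^0_n=\psi(Y_n)-\psi(Y_0)$ is bounded and $F_n=o(n)$. This argument also settles the base of the induction and the assertion on boundedness.

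It remains to treat $H^C$ for a fixed cell. Write $\tau=\tau_C$. For $x\in\cR\cap C$, put $t_x(a,b)=\tau(u,a,b)$ if $x$ splits $u,a,b$, and $t_x(a,b)=0$ otherwise. Each $t_x$ is antisymmetric. By (B3) and the uniqueness of the splitting state, $\tau(u,a,b)=\sum_xt_x(a,b)$. So it suffices to show, for fixed $x$, that a.s.
\begin{equation}\label{goal}
\sum_{a\ne b}t_x(a,b)N^C_n(a,b)=o(n).
\end{equation}

Every passage with non-zero weight in \eqref{goal} visits $x$. The sum is therefore a.s.\ bounded if $x$ is not reached, if the probability of returning to $x$ is less than one, or if excursions from $x$ a.s.\ stay in $C$. In the remaining case, the excursions from $x$ that leave $C$ form an infinite i.i.d.\ sequence. Let $L_n\le n$ be the number of them completed by time $n$. Let $\beta$ and $\alpha$ be the distributions of the first and the last state outside $C$, respectively, in such an excursion. Apart from at most one initial passage, a passage that visits $x$ joins the end of one of these excursions to the beginning of the next. Apply the strong law separately to the even and the odd pairs of successive excursions. For $a$ and $b$ in different components of $\Gamma-x$ we get
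$$
N^C_n(a,b)=L_n\alpha(a)\beta(b)+o(n).
$$
Likewise, with $M=C\setminus\{x\}$ and any $a\in\partial C$,
$$
N_n(a,M,x)=L_n\alpha(a)+o(n),\qquad N_n(x,M,a)=L_n\beta(a)+o(n).
$$
Antisymmetry gives $\sum_{a,b}t_x(a,b)\beta(a)\beta(b)=0$. Hence the sum in \eqref{goal} equals $\sum_b\beta(b)F^{(b)}_n+o(n)$, where
$$
F^{(b)}_n=\sum_{a\in\partial C}t_x(a,b)\bigl(N_n(a,M,x)-N_n(x,M,a)\bigr).
$$
The cells of $F^{(b)}$ are the components of $M$, which are smaller than $C$. By the induction hypothesis, we only have to verify (B1)--(B3) for $F^{(b)}$.

Fix $b$ and put $g(a)=t_x(a,b)$. We claim the following.
\begin{itemize}
\item[$(*)$] If $a,a'\in\partial C$ lie in one component $K$ of $\Gamma-x$ and $g(a)\ne g(a')$, then a state of $\cR$ splits $a,a',x$.
\end{itemize}
Indeed, $x$ splits at least one of the triples $u,a,b$ and $u,a',b$, and hence both. So $u,b\notin K$, and by (B2),
$$
0\ne\tau(u,a,b)-\tau(u,a',b)=\tau(a,a',u)-\tau(a,a',b).
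$$
By (B3), some $y\in\cR$ splits $a,a',v$, where $v=u$ or $v=b$. Since $y$ separates $a$ from $a'$, it belongs to $K$. There is a path from $v$ to $x$ that avoids $K$, so $v$ and $x$ lie in the same component of $\Gamma-y$. This proves $(*)$.

Condition (B2) for $F^{(b)}$ is evident. For a component of $M$, the only triples of boundary states whose sum can be non-zero have the form $a,a',x$, and the sum is $\pm(g(a)-g(a'))$. Here $a$ and $a'$ are connected in $\Gamma-x$, so $(*)$ gives (B3). A cycle that avoids $x$ or stays in $C$ has weight zero. Any other cycle has weight $g(a)-g(a')$, where $a'$ and $a$ are the first and last states outside $C$ in a round that starts at $x$. These two states are connected in $\Gamma-x$. Three states of one cycle are never split, so $(*)$ gives $g(a)=g(a')$. This is (B1).
\end{proof}

Now partition $\cS$ into $\cD$, $\cM$, $\cU$ and $\cZ$, where $\cM$ is finite and finitely many edges join $\cD$ to $\cU$. The numbers of up and down segments are
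$$
N^{\cU}_n=\sum_{a\in\cD,\,b\in\cU}N_n(a,\cM,b),\qquad N^{\cD}_n=\sum_{a\in\cD,\,b\in\cU}N_n(b,\cM,a).
$$
When $\cZ=\emptyset$, we call $N^{\cU}_n-N^{\cD}_n$ an {\it RBP difference}. Its absolute value is at most one, because the two kinds of segments then alternate \cite{OAH}.

\begin{corollary}\label{taboo}
For such a partition, $N^{\cU}_n-N^{\cD}_n=o(n)$ a.s.\ for every $\cR$-walk if and only if
\begin{itemize}
\item[{\rm(i)}] every cycle has equally many up and down segments per round, and
\item[{\rm(ii)}] whenever $a\in\cD$, $b\in\cU$ and $z\in\cZ$ are adjacent to the same component of $\cM$, a state of $\cR$ splits $a,b,z$.
\end{itemize}
\end{corollary}

\begin{proof}
The cells are the components of $\cM$. The weights are $1$ on $\cD\times\cU$, $-1$ on $\cU\times\cD$ and $0$ elsewhere. So (B2) holds, and $\tau_C$ is non-zero exactly on triples with one state in each of $\cD$, $\cU$ and $\cZ$.
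\end{proof}

\begin{corollary}\label{complete}
The RBP differences span the space of weighted counts that are a.s.\ $o(n)$ for all $\cR$-walks if and only if $\Gamma-x$ has at most two components for every $x\in\cR$.
\end{corollary}

\begin{proof}
Assume the condition on $\cR$, and let $F$ belong to that space. No state of $\cR$ splits a triple, so Theorem~\ref{thm} gives $\tau_C=0$. Thus $c_C(a,b)=g_C(b)-g_C(a)$, with $g_C=c_C(u_C,\cdot)$. For each $C$ and $b\in\partial C$, subtract from $F$ the RBP difference with $\cM=C$ and $\cU=\{b\}$, multiplied by $g_C(b)$. What remains has weights on single steps only and satisfies (B1). As above, it equals $\psi(Y_n)-\psi(Y_0)$, where $\psi$ changes across finitely many edges. This is a combination of RBP differences in which $\cM=\emptyset$ and $\cU$ is a level set of $\psi$.

Conversely, let $\Gamma-x$ have at least three components, with $x\in\cR$. Take two of them as $\cD$ and $\cU$, and let $\cM=\{x\}$. By Corollary~\ref{taboo}, balance holds for all $\cR$-walks but not for all walks. So $N^{\cU}-N^{\cD}$ is not a combination of RBP differences.
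\end{proof}

\begin{example}{\bf No taboo states}\\
If $\cZ=\emptyset$, then (i) holds by alternation and (ii) is void. The general form of the RBP in \cite{OAH}, with an arbitrary set $\cM$, corresponds to observing the process through $\cD$ and $\cU$ alone. The graph $\Gamma$ is then a single edge.
\end{example}

\begin{example}{\bf Two junctions}\\
Let $\cM$ be any finite connected network, and let $x\ne y$ be two of its states. Let $\cD$, $\cU$, $\cZ_1$ and $\cZ_2$ be non-empty, with no edges between them, and put $\cZ=\cZ_1\cup\cZ_2$. Attach $\cD$ and $\cZ_1$ to $\cM$ at $x$ only, and $\cU$ and $\cZ_2$ at $y$ only. No cycle meets both $\cD$ and $\cU$. A triple in (ii) is split by $x$ if $z\in\cZ_1$, and by $y$ if $z\in\cZ_2$. Hence balance holds for all $\cR$-walks exactly when $x,y\in\cR$. Between visits to these two states the process may have any memory, and it may circulate irreversibly in $\cM$.
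\end{example}

\begin{example}{\bf Parallel queues}\\
If one customer arrives or departs at a time, the vector of the lengths of $m\ge1$ queues moves on the grid $(\mathbb{Z}^+)^m$. Deleting a state leaves at most two components. By Corollary~\ref{complete}, a weighted count that has rate zero for all Markov chains on this grid is a combination of RBP differences. It is therefore bounded for every such queueing system, Markovian or not.
\end{example}

\begin{remark}
The new identities cannot be obtained by a bounded-error argument on an enlarged state space. Take the simple random walk on a star with center $x$ and leaves $a,b,z$, and let $\cM=\{x\}$, $\cD=\{a\}$, $\cU=\{b\}$. Corollary~\ref{taboo} applies. Yet $a,x,b,x,z,x$ a.s.\ occurs in arbitrarily long runs, and each repetition adds one to $N^{\cU}_n-N^{\cD}_n$. The difference is thus a.s.\ unbounded.
\end{remark}

\section{Preliminaries}\label{prelim}

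In this section $\Gamma$ is finite. Give each edge $xy$ a conductance $s_{xy}=s_{yx}>0$, and consider the reversible chain that moves from $x$ to $y$ with probability proportional to $s_{xy}$. Let $C$ be a cell with $|\partial C|\ge2$. For $x\in C\cup\partial C$, let $h_x=h^C_x(s)$ be the distribution of the first state of $\partial C$ visited from $x$. These vectors are the unique solution of
\begin{equation}\label{harm}
\sum_ys_{xy}(h_x-h_y)=0,\quad x\in C,\qquad h_a=\delta_a,\quad a\in\partial C,
\end{equation}
where $\delta_a$ is the unit mass at $a$.

The first lemma says that the contributions of different cells cannot cancel. It uses the matrix-tree theorem: deleting the row and column of one vertex from the weighted Laplacian of a connected multigraph leaves a matrix with determinant $\sum_T\prod_{e\in T}s_e$, summed over the spanning trees. We also use the decomposition of a loopless multigraph into blocks, where two distinct edges share a block exactly when they lie on a common circuit. See, e.g., \cite{Bol} for both. The irreducibility of the tree polynomial of a block is classical, and we include its short proof.

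\begin{lemma}\label{separate}
For each cell $C$ with $|\partial C|\ge2$, let $Q_C(s)$ be a polynomial, with constant coefficients, in the entries of the vectors $h^C_x(s)$. If $\sum_CQ_C(s)$ does not depend on $s$, then no $Q_C(s)$ depends on $s$.
\end{lemma}

\begin{proof}
Take the edges that meet $C$, and merge all states of $\partial C$ into one vertex $*$. Since $C$ is connected, any two edges at $*$ lie on a common circuit, where two parallel edges count as a circuit. So they all belong to one block $B$. The rest of the multigraph consists of pieces, each attached to $B$ at a single state of $C$. On such a piece $h$ is constant, because the chain must pass that state before it reaches $\partial C$. Hence the equations \eqref{harm} at the states of $B$ involve only edges of $B$. By the matrix-tree theorem and Cramer's rule, all entries of $h^C$ are rational functions of $s$ with the common denominator
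$$
K_C(s)=\sum_{T\text{ spanning tree of }B}\ \prod_{e\in T}s_e .
$$

This polynomial is irreducible. Indeed, it has degree one in the variable of each edge of $B$. A non-trivial factorization would therefore divide these edges into two non-empty sets $E_1$ and $E_2$, one for each factor. Then $(T_1\cap E_1)\cup(T_2\cap E_2)$ would be a spanning tree for any two spanning trees $T_1$ and $T_2$. Take a circuit $O$ that meets both sets, and extend each forest $O\cap E_i$ to a spanning tree $T_i$. We obtain a tree that contains $O$, which is impossible.

Next, $K_C$ determines $C$. Its monomials determine the spanning trees of $B$, and hence the circuits of $B$ as sets of edges of $\Gamma$. Those circuits that are not circuits of $\Gamma$ are exactly the simple paths through $C$ between two distinct states of $\partial C$. Their end points make up $\partial C$, and $C$ is the component of $\Gamma-\partial C$ that contains their inner states. So different cells have non-proportional irreducible polynomials.

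Now $Q_C$ can be written with a power of $K_C$ as its denominator. By assumption, it can also be written with a product of powers of the other polynomials as its denominator. By unique factorization, $Q_C$ is a polynomial in $s$. It does not change when all conductances are multiplied by the same positive number, so it is constant.
\end{proof}

A {\it routing} of $C$ is a choice of a neighbor $\sigma(x)$ for each $x\in C$, such that $x,\sigma(x),\sigma(\sigma(x)),\dots$ always reaches $\partial C$. Let $\varphi(x)$ be the state of $\partial C$ so reached, and put $\varphi(a)=a$ for $a\in\partial C$.

\begin{lemma}\label{routing}
Given a routing of $C$, assign conductance $1$ to the edges $x\sigma(x)$ and conductance $\eta$ to all others. Then $h^C_x\to\delta_{\varphi(x)}$ for every $x\in C$ as $\eta\downarrow0$.
\end{lemma}

\begin{proof}
At $\eta=0$ each state of $C$ is still joined to $\partial C$ by edges of positive conductance. So \eqref{harm} is non-singular there, and its solution is continuous in $\eta$. Since $\varphi$ agrees at the two ends of each edge $x\sigma(x)$, the solution at $\eta=0$ is $h_x=\delta_{\varphi(x)}$.
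\end{proof}

\section{The converse}\label{converse}

We begin with Markov chains. The idea is to add a small flow around one cycle to a reversible chain, and to examine the first-order change in the rate of $F$. Rates of passages of a Markov chain through hidden states are also studied under the name of milestoning. For instance, \cite{SHG} treats hidden sets that each border exactly two observed states, a case in which (B3) is void.

\begin{lemma}\label{markov}
Let $\Gamma$ be finite. For every irreducible Markov chain on $\Gamma$, $F_n/n$ converges a.s.\ to a constant. If this constant is always zero, then {\rm(B2)} and {\rm(B3)} hold with $\cR=\cS$.
\end{lemma}

\begin{proof}
Let $P$ be the transition matrix, $\pi$ a positive invariant measure, and $f(x,y)=\pi(x)P(x,y)$. For a cell $C$, let $A_C$ be the matrix with entries $\pi(x)1_{\{x=y\}}-f(x,y)$, $x,y\in C$. From $x\in C$ the chain leaves $C$ at $b$ with probability $\sum_{y\in C}A_C^{-1}(x,y)f(y,b)$. By the ergodic theorem, $F_n/n\to\Lambda/\sum_x\pi(x)$, where
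\begin{equation}\label{Lambda}
\Lambda=\sum_{a,b}c_0(a,b)f(a,b)+\sum_C\sum_{a,b\in\partial C}c_C(a,b)\sum_{x,y\in C}f(a,x)A_C^{-1}(x,y)f(y,b).
\end{equation}

Fix a cycle $\gamma$. Let $\gamma(x,y)$ be $1$ if it steps from $x$ to $y$, and $0$ otherwise. For conductances $s$ and $\varepsilon\ge0$, take
$$
f(x,y)=s_{xy}+\varepsilon\gamma(x,y),\qquad\pi(x)=\sum_yf(x,y).
$$
Each row sum of $f$ equals the corresponding column sum. Thus $f$ comes from an irreducible chain with invariant measure $\pi$, and by assumption $\Lambda=0$.

We differentiate \eqref{Lambda} at $\varepsilon=0$. At this point $f$ is symmetric, so
$$
\sum_{y\in C}A_C^{-1}(x,y)f(y,b)=h_x(b),\qquad\sum_{x\in C}f(a,x)A_C^{-1}(x,y)=h_y(a).
$$
The derivative of $A_C^{-1}$ is $-A_C^{-1}A_C'A_C^{-1}$, where $A_C'(x,y)=1_{\{x=y\in\gamma\}}-\gamma(x,y)$. Extend $c_C$ to distributions by $c_C(p,q)=\sum_{a,b}c_C(a,b)p(a)q(b)$. We obtain
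$$
\sum_{x,y}c_0(x,y)\gamma(x,y)+\sum_CQ_C(s)=0,
$$
where
$$
Q_C(s)=\sum_{x\in C\text{ or }y\in C}\gamma(x,y)\,c_C(h^C_x,h^C_y)-\sum_{x\in\gamma\cap C}c_C(h^C_x,h^C_x).
$$
By Lemma~\ref{separate}, each $Q_C$ is constant. Lemma~\ref{routing} and $c_C(a,a)=0$ then show that, for every cell $C$ and cycle $\gamma$, the sum
\begin{equation}\label{invariant}
\sum_{x\in C\text{ or }y\in C}\gamma(x,y)\,c_C(\varphi(x),\varphi(y))
\end{equation}
is the same for all routings of $C$.

To prove (B2), let $a\ne b$ belong to $\partial C$, and let $\gamma$ be the cycle $a,x,a$ for a neighbor $x\in C$ of $a$. Since $C$ is connected, all of it can be routed to $a$, or to $b$. The two values of \eqref{invariant} are $0$ and $c_C(a,b)+c_C(b,a)$.

To prove (B3), let distinct $a,b,d\in\partial C$ be split by no state. Take a tripod with center $x$, and let $y_a,y_b,y_d$ be the neighbors of $x$ on its legs. Two of the three states, say $a$ and $b$, lie in the same component $K$ of $\Gamma-x$. Hence there is a cycle $\gamma$ in $K\cup\{x\}$ that contains the steps $y_a\to x\to y_b$.

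Let $C_1$ consist of the states of $C\setminus\{x\}$ from which $\partial C$ can be reached in $\Gamma-x$. It contains $K\cap C$. Route the inner states of each leg outwards along that leg. Route the other states of $C_1$ along shortest paths in $\Gamma-x$ to the union of $\partial C$ and the legs. The remaining states of $C\setminus\{x\}$ form whole components of $\Gamma-x$, and we route them along shortest paths to $x$. Both $\sigma(x)=y_a$ and $\sigma(x)=y_d$ complete this to a routing. On the states of $\gamma$, the two functions $\varphi$ differ only at $x$. Comparing the two values of \eqref{invariant} gives
$$
c_C(a,a)+c_C(a,b)=c_C(a,d)+c_C(d,b).
$$
By (B2), this says that $\tau_C(a,b,d)=0$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm}]
If (B1) fails, a repeated cycle is the required walk. Suppose that (B2) or (B3) fails.

We may assume that $\Gamma$ is finite. To see this, pass to a finite connected induced subgraph that contains all edges with non-zero weight, and $C\cup\partial C$ for all cells with non-zero weights. For each such $C$, each $x\in C$ and each pair of states of $\partial C$ connected in $\Gamma-x$, let it also contain a connecting path that avoids $x$. Boundaries and splitting states are then unchanged, and an $\cR$-walk on the subgraph is an $\cR$-walk on $\Gamma$.

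Form a graph $\tilde\Gamma$ with one phase for each state of $\cR$, and two adjacent phases for each other state. Join all phases of neighboring states. The phases of a cell $C$ form a cell, whose boundary consists of the phases of $\partial C$. Define a weighted count $\tilde F$ by giving steps and passages the weights of their projections, with weight zero when both ends are phases of the same state.

A violation of (B2) by $F$ is also a violation by $\tilde F$. Deleting one of the two phases of a state does not disconnect $\tilde\Gamma$. For $x\in\cR$, the components of $\tilde\Gamma-x$ correspond to those of $\Gamma-x$. Hence a triple that violates (B3) for $F$ lifts to a triple with non-zero sum that no vertex of $\tilde\Gamma$ splits. In either case, Lemma~\ref{markov} provides an irreducible Markov chain on $\tilde\Gamma$ for which $\tilde F_m/m$ has a non-zero limit.

Forget the phases and delete immediate repetitions. The result is a walk on $\Gamma$. A state of $\cR$ has only one phase, so by the strong Markov property this is an $\cR$-walk. If it makes $n(m)$ steps during the first $m$ steps of the chain, then $F_{n(m)}=\tilde F_m$, and $n(m)/m$ tends to a positive constant. Thus $F_n/n$ has a non-zero limit.
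\end{proof}

\section{One-way transitions}\label{directed}

In tandem queues and queues with batch arrivals, some transitions have no reverse. We therefore consider walks on a directed graph without loops. Weighted counts are still linear combinations of the $N_n(a,M,b)$, and RBP differences are defined as before. The case $\cR=\emptyset$ of Corollary~\ref{complete} has the following counterpart, which is an analogue for segments of the theorem of \cite{HT} on fixed words.

\begin{theorem}\label{dir}
On a finite strongly connected directed graph, a weighted count is a.s.\ $o(n)$ for every walk if and only if it agrees on all paths with a linear combination of RBP differences.
\end{theorem}

\begin{proof}
RBP differences are bounded, which gives one direction. For the other, we know that $F(\gamma)=0$ for every closed path $\gamma$.

Call a path a segment of type $(a,T,b)$ if it leads from $a$ to $b$, its set of intermediate states is exactly $T$, and $a,b\notin T$. Then $F_n$ is a sum, over the segments of $Y_0,\dots,Y_n$, of weights $w(a,T,b)$ with $w(a,T,a)=0$. For a function $g$ on $\cS\setminus T$, the count
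$$
\Delta^{T,g}_n=\sum_{a\ne b\notin T}\bigl(g(b)-g(a)\bigr)N_n(a,T,b)
$$
is a combination of the RBP differences with $\cM=T$ and a single state in $\cU$. Its weights vanish on types $(a,T',b)$ with $T'\not\subseteq T$.

Among the types that occur on some path and have non-zero weight, choose one with $T$ as large as possible. If there is none, $F=0$. If $T=\emptyset$, then $F$ has weights on single steps only and vanishes on closed paths, so it is of the form $\Delta^{\emptyset,g}$. Otherwise, fix a path $W$ whose set of states is $T$. Let $A$ be the set of states outside $T$ from which the first state of $W$ can be reached through $T$. Let $B$ be the set of states outside $T$ that can be reached through $T$ from the last state of $W$. A segment of type $(a,T,b)$ visits both end states of $W$. Hence this type occurs exactly when $(a,b)\in A\times B$.

Let $a,a'\in A$ and $b,b'\in B$. Choose a closed path $\gamma$ that begins with $W$ and whose first and last states outside $T$ are $b$ and $a$. Choose $\gamma'$ likewise with $b'$ and $a'$. In the periodic repetitions of $\gamma$, $\gamma'$ and $\gamma\gamma'$, mark the copy of $W$ at the start of each piece $\gamma$ or $\gamma'$. A segment whose intermediate part contains no whole marked copy lies within the piece where it starts, followed by $W$. Such segments cancel in $F(\gamma\gamma')-F(\gamma)-F(\gamma')$. Any other segment has an intermediate set containing $T$, so its weight vanishes unless this set is $T$. There is exactly one such segment for each marked copy. Therefore
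$$
0=F(\gamma\gamma')-F(\gamma)-F(\gamma')=w(a,T,b')+w(a',T,b)-w(a,T,b)-w(a',T,b').
$$
It follows that $w(a,T,b)=g_2(b)-g_1(a)$ on $A\times B$ for some functions $g_1,g_2$. Since $w(a,T,a)=0$, they agree on $A\cap B$ and have a common extension $g$. Subtracting $\Delta^{T,g}$ removes the weights belonging to $T$, and otherwise changes only weights belonging to proper subsets of $T$. The new count still vanishes on closed paths. Finitely many repetitions reduce it to zero.
\end{proof}

\begin{remark}\label{open}
With regeneration, Corollary~\ref{complete} fails for directed graphs. Let the possible moves be $x\to\{a,a'\}\to y\to\{b,b'\}\to x$. For a Markov chain the choices at $x$ and $y$ are independent, so $a,y,b$ and $b,x,a$ have the same rate. They do not for the walk that repeats $x,a,y,b,x,a',y,b'$. Yet no state disconnects the underlying undirected graph.
\end{remark}

\section{Birth and death like processes}\label{kstep}

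Here $Y$ moves on $\mathbb{Z}^+$ by steps of size one. For $0\le a<b$, let $U_n(a,b)$ and $D_n(a,b)$ count the occurrences, by time $n$, of the consecutive states $a,a+1,\dots,b$ and $b,b-1,\dots,a$, respectively. For $b-a\le2$ these counts differ by at most one, by the RBP.

We say that $Y$ {\it regenerates at the transition} $x\to y$ if, on the event $(Y_{n-1},Y_n)=(x,y)$, the conditional law of the future given $Y_0,\dots,Y_n$ is a fixed law. This is so whenever $Y$ regenerates at $x$ or at $y$. When all transitions regenerate, $Y$ is a persistent random walk, for which symmetry under path reversal is familiar. The next theorem identifies the transitions that are really needed.

\begin{theorem}\label{ksteps}
Let $\cT$ be a set of transitions and let $0\le a<b$. Then $U_n(a,b)-D_n(a,b)=o(n)$ a.s.\ for every walk that regenerates at all transitions of $\cT$ if and only if $\cT$ contains both $j\to j+1$ and $j+1\to j$ for every $j$ with $a<j<b-1$.
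\end{theorem}

\begin{proof}
Write $\approx$ for a.s.\ equality up to $o(n)$. Assume the condition on $\cT$, and suppose that $U_n(a,m)\approx D_n(a,m)$ for some $m$ with $a+2\le m<b$. Let $p$ be the probability that $m-1\to m$ is followed by a step up. Let $q$ be the probability that $m\to m-1$ is followed by an uninterrupted descent to $a$. (If a transition never occurs, take any value.) These probabilities do not depend on the past, and each trial is decided before the next one starts. The strong law gives
\begin{align*}
U_n(a,m+1)&\approx p\,U_n(a,m),& U_n(m-1,m+1)&\approx p\,U_n(m-1,m),\\
D_n(a,m+1)&\approx q\,D_n(m-1,m+1),& D_n(a,m)&\approx q\,D_n(m-1,m).
\end{align*}
Using the balance of one and of two steps, we get
$$
D_n(a,m+1)\approx pq\,D_n(m-1,m)\approx p\,D_n(a,m)\approx p\,U_n(a,m)\approx U_n(a,m+1).
$$
Sufficiency follows by induction on $m$.

Suppose now that $\cT$ lacks $j+1\to j$, where $a<j<b-1$. Take the simple random walk on $\{a,\dots,b\}$ with one change: after $j+2,j+1,j$ it must move to $j+1$. It regenerates at every transition other than $j+1\to j$, and $D_n(a,b)=0$. It can still pass below $j$ by way of $j,j+1,j,j-1$. So from any history it completes $a,a+1,\dots,b$ within a bounded number of steps with probability bounded away from zero. Hence $\liminf U_n(a,b)/n>0$ a.s. If $\cT$ lacks $j\to j+1$, use the mirror image of this walk.
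\end{proof}

\section{The Mn/Gn/1 queueing model}\label{queue}

Customers arrive at a single server at rate $\lambda_n>0$ when $n$ are present. A service that starts with $n$ customers present has a positive duration with CDF $G_n$, drawn independently of the past. We start from an empty system and assume stability, in the sense that the duration of a busy cycle and its number of transitions have finite means. By the renewal reward theorem, the sequences $a,a+1,\dots,b$ and $b,b-1,\dots,a$ then have positive rates per unit time, which we denote by $u(a,b)$ and $d(a,b)$.

Whenever the queue length becomes one, a new service with CDF $G_1$ starts. So the queue length regenerates at state $1$, and Theorem~\ref{ksteps} yields a three-step identity.

\begin{corollary}
In every stable Mn/Gn/1 queue, $u(0,3)=d(0,3)$.
\end{corollary}

For the other levels, let all $G_n$ equal $G$, and put $\bar G=1-G$. Recall that $G$ has an increasing failure rate (IFR) if $\bar G$ is log-concave on $[0,\infty)$, and a decreasing one (DFR) if $\bar G$ is log-convex there. For the M/G/1 queue, Kerner \cite{Kerner} shows that these properties make the residual service time stochastically monotone in the queue length. We use a related monotonicity, in the number of arrivals during the current service at a fixed queue length.

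\begin{theorem}
Consider a stable Mn/G/1 queue and let $0\le a<b$. If $G$ is IFR, then $u(a,b)\le d(a,b)$. If $G$ is DFR, then $u(a,b)\ge d(a,b)$. In both cases, equality holds if and only if $b-a\le2$, or $(a,b)=(0,3)$, or $G$ is exponential.
\end{theorem}

\begin{proof}
Let $e_j>0$ be the rate of departures that leave $j$ customers behind. Let $S$ have CDF $G$ and let $E_i$ be exponential with rate $\lambda_i$, all independent. Fix $m\ge1$, and for $0\le j<m$ put
$$
V_j=\sum_{i=\max(j,1)}^{m-1}E_i,\qquad v_j=e_jP(S>V_j),\qquad\theta_j=\frac{P(S>V_j+E_m)}{P(S>V_j)}.
$$
Thus $v_j>0$ is the rate at which a departure to $j$ is followed by an uninterrupted ascent to $m$, and $\theta_j$ is the probability that this ascent continues. For $a<m$ it follows that
$$
\frac{u(a,m+1)}{u(a,m)}=\frac{\sum_{j\le a}v_j\theta_j}{\sum_{j\le a}v_j}=:\bar\theta_a.
$$
On the other hand, $d(a,m)=e_{m-1}\prod_{i=a+1}^{m-1}P(S<E_i)$, so $d(a,m+1)/d(a,m)$ does not depend on $a$. Taking $a=m-1$ and using the RBP, we see that this ratio is $\bar\theta_{m-1}$. Hence
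\begin{equation}\label{ratio}
\frac{u(a,m+1)}{d(a,m+1)}=\frac{u(a,m)}{d(a,m)}\cdot\frac{\bar\theta_a}{\bar\theta_{m-1}}.
\end{equation}

For $m\ge2$ we have $\theta_0=\theta_1$. For $1\le j\le m-2$, put $H(y)=P(S>V_{j+1}+y)$, $y\ge0$. Then
$$
\theta_j=\frac{\mathbb{E}H(E_j+E_m)}{\mathbb{E}H(E_j)},\qquad\theta_{j+1}=\frac{\mathbb{E}H(E_m)}{H(0)}.
$$
Convolutions of log-concave functions are log-concave \cite{Prekopa}. So if $G$ is IFR, then $H$ is log-concave, and
\begin{equation}\label{logc}
H(y+z)H(0)\le H(y)H(z),\qquad y,z\ge0.
\end{equation}
Taking expectations gives $\theta_j\le\theta_{j+1}$, and so $\bar\theta_a\le\bar\theta_{m-1}$. If $G$ is DFR, then $H$ is log-convex by H\"older's inequality, and all these inequalities are reversed. Since $u(a,a+1)=d(a,a+1)$, iterating \eqref{ratio} proves the two inequalities of the theorem.

Equality in the three listed cases follows from Theorem~\ref{ksteps}. Conversely, suppose that $u(a,b)=d(a,b)$, with $b-a\ge3$ and $b\ge4$. All factors in the iteration lie on the same side of one, so they all equal one. For $m=b-1$ this gives $\bar\theta_a=\bar\theta_{m-1}$, where $a\le m-2$. The sequence $\theta_j$ is monotone, so it must be constant. Take $j=m-2\ge1$. The function $H$ is continuous, and $\theta_j=\theta_{j+1}$ forces equality in \eqref{logc} for all $y,z\ge0$. Thus $H(y)=H(0)e^{-\mu y}$ for some $\mu>0$. With $\lambda=\lambda_{m-1}$ we also have
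$$
H(y)=\lambda e^{\lambda y}\int_y^\infty e^{-\lambda t}\bar G(t)\,dt.
$$
Hence $\bar G=H-H'/\lambda$ almost everywhere, which is a multiple of $e^{-\mu y}$. Right continuity and $\bar G(0)=1$ give $\bar G(y)=e^{-\mu y}$.
\end{proof}

\section{Summary}\label{summ}

We gave a necessary and sufficient form of the rate balance principle. It covers all finite linear identities among rates of segments through finite sets, on any connected, locally finite undirected graph and for any prescribed set of regenerative states. It admits taboo states, and it shows that the principle of \cite{OAH} accounts for every such identity unless a regenerative state cuts the graph into three or more parts. For birth and death like processes we located the regeneration needed for the balance of longer runs, and we obtained a one-sided version for the Mn/G/1 queue with a monotone failure rate. On directed graphs our classification covers finite graphs without regeneration assumptions. Remark~\ref{open} shows that regeneration creates further identities there, and we leave their description open.

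\end{document}
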